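# Every Boolean Function of n Variables Is Realized by a Pi-Sigma Neural Network with (1+o(1))2ⁿ/n² Summation Units

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how small a Pi-Sigma neural network can be when its inputs are Boolean, its weights are real, and it classifies by the sign of its product. Every Boolean function of $n$ variables is realized with $(1+o(1))2^n/n^2$ summation units and $(1+o(1))2^n/n$ nonzero weights, and almost every function needs that many of each. On Boolean inputs, networks with $N$ summation units have VC dimension $(1+o(1))\min\{2^n,nN\log_2N\}$ as $n,N\to\infty$. The method also applies to threshold networks with one hidden layer and to exact hyperplane covers of the cube. In both models the worst-case size is $\Theta(2^n/n^2)$, and almost every function has size $(1+o(1))2^n/n^2$.

**Keywords:** Pi-Sigma neural network, Boolean function, pruning, VC dimension, threshold circuit, hyperplane cover.

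## 1. Introduction

The Pi-Sigma neural network (PSNN) of Shin and Ghosh [1] multiplies the outputs of a layer of linear summation units and applies an activation function to the product. The number of summation units is its *order*. The model was designed to form high-order decision surfaces with few weights, and networks of this type realize every Boolean function [2]. Much later work uses penalties to make the trained network small. Mohamed et al. [3] study gradient training with momentum and a smoothed $L_{1/2}$ penalty, and Fan et al. [4] use a smoothed lasso-type penalty. These papers concern the convergence of training. They leave open how small a network can be while still fitting its targets.

Counting gives one side of the answer. A PSNN classifies by the parity of $N$ halfspaces, so with $n$ inputs it can label at most about $nN\log_2N$ points in all ways [5, 6]. Opper [7] studied the VC dimension of such parity machines by statistical mechanics. On the full cube, counting shows that $2^n/n^2$ units are necessary. To meet this bound, a unit with only $n+1$ parameters must account for $n^2$ entries of the truth table.

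The usual constructions account for about $n$ entries per unit. Baum [8] achieves this for threshold networks with one hidden layer and points in general position. On the cube, covering by Hamming spheres gives $O(2^n/n)$ units for these networks and for the PSNN, and we know of no earlier bound of smaller order for either. Aaronson et al. [9] left the same gap, between the orders $2^n/n^2$ and $2^n/n$, for the number of hyperplanes needed to cover exactly a given subset of the cube.

The counting bound is known to have the right order in some neighboring models:

- For real inputs, which can be placed freely, this holds for threshold networks with one hidden layer [10] and for unions of halfspaces in dimension at least four [11].
- For Boolean inputs, it holds for deeper threshold circuits, by work of Nechiporuk [12], Lupanov [13] and Maass [14].
- Selezneva [15] found the order $2^n/n^2$ for sums of indicators of affine subspaces over $\mathbb F_2$. These indicators are in general not threshold functions.

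In this paper we show that the PSNN meets the counting bound on the cube, including its leading constant, for every target function. We also find its VC dimension on Boolean inputs, and close the gap in order of magnitude for one-hidden-layer threshold networks and exact hyperplane covers.

The proof borrows Lupanov's idea of grouping the rows of a table by their patterns [16], the spheres used in [9], and a theorem of Odlyzko [17] and Kahn, Komlós and Szemerédi [18] on random sign vectors. Three further steps give the sharp constant. We group at two different scales, we reduce arbitrary targets to nearly random ones by adding a cheap polynomial, and we implement each hyperplane with asymptotically one unit instead of two.

Section 2 describes the network. The main results are stated in Section 3 and proved in Section 4. Section 5 concludes.

## 2. PSNN with Boolean Inputs

Write $Q_n=\{0,1\}^n$, and let $\mathbf e_i$ be the $i$-th unit vector. Logarithms have base 2, $\oplus$ is addition modulo 2, and $[A]$ is 1 if $A$ holds and 0 otherwise. "Almost every" function on $Q_n$ means all but a fraction tending to zero as $n\to\infty$. All implied constants are absolute.

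### 2.1 The network and its size

A PSNN of order $N\ge1$ has output

$$g\Big(\prod_{i=1}^N(\omega_i\cdot x+\theta_i)\Big),\qquad \omega_i\in\mathbb R^n,\ \theta_i\in\mathbb R, \tag{1}$$

where $g$ is the logistic function. For $X\subseteq Q_n$, it *realizes* $f:X\to\{0,1\}$ if the product is positive where $f=1$ and negative where $f=0$. Scaling one unit then makes the squared training error arbitrarily small.

A *threshold function* is a function $[\ell(x)\ge0]$ with $\ell$ affine. On the cube, this class contains the constants and the indicators of subcubes, and is closed under complementation. A nonzero product is negative exactly when an odd number of its factors are negative. Hence $f$ is realized with order $N$ if and only if it is a sum modulo 2 of at most $N$ threshold functions.

We use the following measures of size.

- $\operatorname{ord}(f)$ is the least order of a PSNN realizing $f$.
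- $\operatorname{wt}(f)$ is the least total number of nonzero entries of the $\omega_i$, over PSNNs of any order realizing $f$.
- $\operatorname{VC}(n,N)$ is the largest size of a set $X\subseteq Q_n$ on which every function has order at most $N$.
- $\operatorname{hid}(f)$ is the least $N$ such that $f=[\alpha_0+\sum_{i=1}^N\alpha_it_i\ge0]$, with real $\alpha_i$ and threshold functions $t_i$.
- $\operatorname{ec}(f)$ is the least number of hyperplanes whose union meets $Q_n$ exactly in $f^{-1}(1)$.

### 2.2 Flat sets

A nonempty set $P\subseteq Q_k$ is *flat* if its real affine hull contains no other point of $Q_k$. Let $\pi(G)$ be the least number of flat sets that partition $G$, and put $\pi(f)=\pi(f^{-1}(1))$.

A function on $X\subseteq Q_k$ is a *sum of $T$ flats* if it agrees on $X$ with a sum modulo 2 of at most $T$ indicators of flat sets. In particular, $f$ is a sum of $\pi(f)$ flats.

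The *sphere* with center $s\in Q_b$ is $\{s\oplus\mathbf e_i:1\le i\le b\}$. The *rows* of a function $F$ on $Y\times Q_m$ are the functions $F(y,\cdot)$, $y\in Y$.

## 3. Main Results

**Theorem 1 (minimal size).** For large $n$, every $f:Q_n\to\{0,1\}$ is realized by a PSNN of order at most

$$\Big(1+O\Big(\frac{\log n}{\sqrt n}\Big)\Big)\frac{2^n}{n^2}. \tag{2}$$

In particular, $\operatorname{wt}(f)\le(1+o(1))2^n/n$. Conversely, almost every $f$ satisfies

$$\operatorname{ord}(f)>\frac{2^n}{n^2},\qquad \operatorname{wt}(f)>\frac{2^n}{n+\log n+3}. \tag{3}$$

Thus $2^n/n$ nonzero weights is the asymptotic limit of pruning for a typical target, however large the initial network is.

**Theorem 2 (capacity).** As $n\to\infty$ and $N\to\infty$, with no relation assumed between them,

$$\operatorname{VC}(n,N)=(1+o(1))\min\{2^n,\ nN\log N\}. \tag{4}$$

**Theorem 3 (one hidden layer and hyperplane covers).** For large $n$, every $f:Q_n\to\{0,1\}$ satisfies

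$$\max\{\operatorname{hid}(f),\operatorname{ec}(f)\}\le101\,\frac{2^n}{n^2}. \tag{5}$$

For almost every $f$, both $\operatorname{hid}(f)$ and $\operatorname{ec}(f)$ equal $(1+o(1))2^n/n^2$.

By equ. (5), a threshold architecture with one hidden layer and $W=O(2^n/n)$ weights shatters $Q_n$. So VC dimension of order $W\log W$ on Boolean inputs, obtained in [14] with two hidden layers, already occurs with one.

## 4. Proofs

We first give eight lemmas. In the proof of theorem 1, a typical unit handles a flat set that is a product of three sets: about $n$ rows, about $\sqrt n$ positions within a row, and a pattern on a sphere with about $\sqrt n$ points.

**Lemma 1.**

(a) Every flat set is the zero set in the cube of one affine function.

(b) Subcubes and Cartesian products of flat sets are flat.

(c) If $a$ points restrict to $\mathbf e_1,\dots,\mathbf e_a$ on some $a$ coordinates, they form a flat set. Every nonempty subset of a sphere is flat.

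(d) If $b$ is a power of 2, then $Q_b$ is a disjoint union of $2^b/b$ spheres.

*Proof.* (a) Consider the vector space of affine functions vanishing on $P$. For each cube point outside $P$, those that also vanish at that point form a proper subspace. Finitely many proper subspaces cannot cover the space.

(b) Subcubes are defined by affine equations, and $\operatorname{aff}(P\times P')=\operatorname{aff}P\times\operatorname{aff}P'$.

(c) The coefficients of an affine combination of the points appear in the $a$ chosen coordinates. If the combination is a cube point, the coefficients lie in $\{0,1\}$ and sum to 1, so it is one of the given points. For a sphere, first reflect the cube to move the center to 0.

(d) Index the coordinates by the elements of $\mathbb F_2^{\log b}$, and take as centers the points $s$ with $\sum_i s_i\,i=0$. For any $x\in Q_b$, the point $x\oplus\mathbf e_j$ is a center exactly when $j=\sum_i x_i\,i$. ∎

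The next lemma rests on the following theorem of Kahn, Komlós and Szemerédi [18], which extends that of Odlyzko [17]. There is an integer $C_0$ such that, with probability $1-O(k^3(3/4)^k)$, a list of $k-C_0$ independent uniform vectors in $\{\pm1\}^k$ is linearly independent and spans no sign vectors except its members and their negatives.

**Lemma 2.** For large $k$ and $1\le r\le k-C_0$, at most a fraction $(4/5)^k$ of the $r$-element subsets of $Q_k$ are not flat.

*Proof.* Identify $Q_k$ affinely with $\{\pm1\}^k$. On the event just described, the first $r$ vectors are distinct and form a flat set. Indeed, by linear independence, neither a later vector nor the negative of any listed vector is an affine combination of them. Conditioning on the first $r$ vectors being distinct gives a uniform $r$-element subset and can only raise the probability of the event. ∎

**Lemma 3 (Schläfli; see [5]).** The number of threshold functions on $M$ points of $\mathbb R^d$ is at most $2\sum_{i=0}^d\binom{M-1}{i}$. This is at most $2M^d$, and at most $2(eM/d)^d$ if $M\ge d$.

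The indicator of a flat set is a sum of two threshold functions. The next lemma removes this factor of two.

**Lemma 4.** Suppose every Boolean function on $X\subseteq Q_k$ is a sum of $T$ flats. Then every Boolean function on $X\times Q_q$ has order at most $(2^q+1)T$.

*Proof.* Put $V=2^q$ and read the last $q$ bits as an integer $v\in\{0,\dots,V-1\}$. This is a linear function of the bits. For a flat set $P$, take $\ell_P$ from Lemma 1(a), scaled so that $|\ell_P|\ge V$ on $Q_k\setminus P$. Checking the three possible signs of $\ell_P(x)$ gives, for $0\le c<V$,

$$[\ell_P(x)+v\ge c]=[x\in P]\,[v\ge c]+[\ell_P(x)>0]. \tag{6}$$

Every $f$ on $X\times Q_q$ can be written as

$$f(x,v)=f(x,0)\oplus\bigoplus_{c=1}^{V-1}\big(f(x,c)\oplus f(x,c-1)\big)[v\ge c]. \tag{7}$$

Expand each difference in equ. (7) as a sum of $T$ flats and apply equ. (6). This expresses $f$ as a sum modulo 2 of at most $(V-1)T$ threshold functions and one function of $x$ alone. The latter is a sum of $T$ flats. It costs at most $2T$ more threshold functions, because $[x\in P]=[\ell_P(x)\ge0]\oplus[\ell_P(x)>0]$. ∎

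The following is a standard property of Reed–Muller codes [19].

**Lemma 5.** For each integer $D\ge1$ there is a random Boolean function $h$ on $Q_k\times Q_m$ such that:

- $h$ is always a sum of $2^m(k+1)^D$ flats;
- for every fixed $f$ on $Y\times Q_m$, where $Y\subseteq Q_k$, any $2^D$ or fewer distinct rows of $f\oplus h$ are independent and uniform.

*Proof.* Independently for each $z\in Q_m$, let $h(\cdot,z)$ be a uniform multilinear polynomial over $\mathbb F_2$ of degree at most $D$. There are at most $(k+1)^D$ monomials. A monomial in $y$ times the indicator of one value of $z$ is the indicator of a subcube. This gives the first claim.

Take a nonempty set of at most $2^D$ points of $Q_k$. Repeatedly choose a coordinate that is nonconstant on the set and keep the smaller side. After at most $D$ steps one point remains. Hence some polynomial of degree at most $D$ sums to 1 over the original set. It follows that evaluations at any $2^D$ or fewer distinct points are linearly independent functionals over $\mathbb F_2$. The corresponding values of $h(\cdot,z)$ are therefore independent and uniform, and adding $f$ preserves this. ∎

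We next partition a random row into flat sets drawn from a small dictionary, using asymptotically as few pieces as counting allows. Put $\varepsilon_\lambda=(\log\lambda)/\sqrt\lambda$.

**Lemma 6.** For every large real $\lambda$ there are:

- an integer $m$ with $3\sqrt\lambda\le m\le6\sqrt\lambda$;
- a family $\mathcal Z$ of at most $2^\lambda$ flat subsets of $Q_m$;
- for each $H:Q_m\to\{0,1\}$, a partition $\Pi(H)$ of $H^{-1}(1)$ into members of $\mathcal Z$,

such that the probabilities $p_Z=\Pr(Z\in\Pi(H))$, for uniform $H$, satisfy

$$K:=\sum_{Z\in\mathcal Z}p_Z=\mathbb E|\Pi(H)|\le(1+O(\varepsilon_\lambda))\frac{2^m}{\lambda}. \tag{8}$$

*Proof.* Let $b$ be the power of 2 in $[\sqrt\lambda,2\sqrt\lambda)$, and set

$$m=3b,\qquad a=\Big\lfloor\frac{\lambda-4b}{b+3\log b}\Big\rfloor .$$

Then $a\le b$ and $ab=(1-O(\varepsilon_\lambda))\lambda$. Write $Q_m=Q_{2b}\times Q_b$ and partition $Q_b$ into spheres by Lemma 1(d). Enumerate $Q_{2b}$ as $u_1,\dots,u_{4^b}$, in an order to be chosen below.

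Call a set $I\subseteq\{1,\dots,4^b\}$ *short* if $1\le|I|\le a$ and $\max I-\min I<b^32^b$. Let $\mathcal Z$ consist of all flat sets of the form $\{u_t:t\in I\}\times S$, where $I$ is short and $S$ is a nonempty subset of one of the spheres. There are at most $4^b(b^32^b)^a$ choices of $I$ and at most $4^b$ choices of $S$. Thus

$$\log|\mathcal Z|\le4b+a(b+3\log b)\le\lambda .$$

Given $H$, treat each sphere $\Sigma$ as follows. The *pattern* at position $t$ is $\{s\in\Sigma:H(u_t,s)=1\}$. For each nonempty $S\subseteq\Sigma$, list the positions with pattern $S$ in increasing order. Cut this list into successive blocks of $a$ positions, leaving fewer than $a$ over.

If a block $I$ is short and $\{u_t:t\in I\}$ is flat, put $\{u_t:t\in I\}\times S$ into $\Pi(H)$. For every other position $t$ with pattern $S$, put $\{u_t\}\times S$ into $\Pi(H)$. By Lemma 1, all these pieces belong to $\mathcal Z$. Taken over all spheres, they partition $H^{-1}(1)$.

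For one sphere there are at most $4^b/a$ pieces of the first kind. Pieces of the second kind have three sources.

1. At most $a2^b$ positions are left over.
2. The blocks of one pattern span disjoint intervals, so at most $2^b/b^3$ of them are not short. Over all patterns, such blocks contain at most $a4^b/b^3\le4^b/b^2$ positions.
3. Some blocks give nonflat sets. Choose the enumeration uniformly and independently of $H$. For every fixed enumeration, the patterns are independent and uniform, so the sequence of patterns is independent of the enumeration. Given this sequence, each block yields a uniform $a$-element subset of $Q_{2b}$. By Lemma 2, the expected number of positions in nonflat blocks is at most $4^b(4/5)^{2b}$.

The expected number of pieces per sphere is therefore at most $(1+O(1/b))4^b/a$. Multiplying by the number $2^b/b$ of spheres gives equ. (8) on average over enumerations. Fix an enumeration that does at least as well as the average. ∎

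From now on $m,\mathcal Z,\Pi,p_Z$ and $K$ are those of Lemma 6. For a Boolean function $F$ on $Y\times Q_m$, define

$$G_Z(F)=\{y\in Y:Z\in\Pi(F(y,\cdot))\}.$$

Then we have the disjoint union

$$F^{-1}(1)=\bigsqcup_{Z\in\mathcal Z}G_Z(F)\times Z. \tag{9}$$

The last two lemmas group the rows that share a piece $Z$.

**Lemma 7.** Let $\lambda$ and $k$ be large, let $r=k-C_0$, and let $R$ be an integer with $r\le R\le2^k$. There is a set $Y\subseteq Q_k$ of size $R$ with the following property. If $F$ is a random Boolean function on $Y\times Q_m$, any $r$ of whose rows are independent and uniform, then

$$\mathbb E\,\pi(F)\le RK\Big(\frac1r+\Big(\frac89\Big)^k\Big)+20r\,2^\lambda. \tag{10}$$

*Proof.* By Lemma 2 and averaging over $Y$, we can choose $Y$ so that at most a fraction $(4/5)^k$ of its $r$-element subsets are not flat.

Fix $Z$ with $p_Z>0$. Put $G=G_Z(F)$, $\nu=|G|$ and $\mu=p_ZR$. The events $y\in G$ have probability $p_Z$ and are $r$-wise independent. Hence $\nu$ has mean $\mu$ and variance at most $\mu$. The number $B$ of nonflat $r$-element subsets of $G$ satisfies

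$$\mathbb EB\le\Big(\frac45\Big)^k\frac{\mu^r}{r!}. \tag{11}$$

Suppose first that $\nu\ge0.9\mu+r$. Order $G$ at random and cut it into $\lfloor\nu/r\rfloor$ blocks of size $r$ and a remainder. Each block is nonflat with probability $B/\binom\nu r$. Break the nonflat blocks and the remainder into single points. Averaging over the order gives

$$\pi(G)\le\frac\nu r+r+\frac{\nu B}{\binom\nu r}\le\frac\nu r+r+\frac{r!\,B}{(0.9\mu)^{r-1}} .$$

By equ. (11), the last term has expectation at most $\mu(8/9)^k$.

If $\nu<0.9\mu+r$, use $\pi(G)\le\nu$. When $\mu\le20r$, this case contributes at most $19r$ to the expectation. When $\mu>20r$, it implies $\nu<0.95\mu$, which has probability at most $400/\mu$ by Chebyshev's inequality. Its contribution is then at most $400\le19r$. Altogether,

$$\mathbb E\,\pi(G_Z(F))\le p_ZR\Big(\frac1r+\Big(\frac89\Big)^k\Big)+20r .$$

By equ. (9) and Lemma 1(b), $\pi(F)\le\sum_Z\pi(G_Z(F))$. Summing over $Z$ proves equ. (10). ∎

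The next variant is needed only for small orders in theorem 2. Its bound does not depend on $r$.

**Lemma 8.** Let $\lambda$ be large, let $r\ge1$, and let $Y\subseteq Q_k$ have $R\ge2^{\lambda+3m}$ points. Every Boolean function $f$ on $\{\mathbf e_1,\dots,\mathbf e_r\}\times Y\times Q_m\subseteq Q_{r+k+m}$ is a sum of

$$RK+2R+(k+1)2^m \tag{12}$$

flats.

*Proof.* For each $i$, take $h_i$ from Lemma 5 with $D=1$, and put $F_i=f(\mathbf e_i,\cdot,\cdot)\oplus h_i$. The size of $G_Z(F_i)$ has mean $\mu_Z=p_ZR$ and variance at most $\mu_Z$. Since $K\le2^m$, the Cauchy–Schwarz inequality gives

$$\mathbb E\sum_Z\big(|G_Z(F_i)|-\mu_Z\big)_+\le\sum_Z\sqrt{\mu_Z}\le\sqrt{2^\lambda R\,2^m}\le R\,2^{-m}. \tag{13}$$

For each $i$ separately, fix an $h_i$ for which the sum on the left is at most $R2^{-m}$.

For each $Z$ and each $1\le t\le\lceil\mu_Z\rceil$, let $y_i$ be the $t$-th element of $G_Z(F_i)$, for those $i$ for which it exists. The set $\{(\mathbf e_i,y_i)\}_i\times Z$ is flat or empty, by Lemma 1. These sets are disjoint, and there are at most $RK+2^\lambda\le RK+R$ of them.

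By equ. (9) and the choice of $h_i$, they miss at most $R$ points of each $F_i^{-1}(1)$. Taking one missed point from each $i$ at a time partitions the remainder into at most $R$ sets. These are flat by Lemma 1(c).

It remains to add back the $h_i$. Fix $z\in Q_m$ and one of the $k+1$ monomials of degree at most one, and let $P$ be the subcube on which this monomial equals 1. Let $I$ be the set of $i$ for which it occurs in $h_i(\cdot,z)$. Its total contribution is the indicator of $\{\mathbf e_i:i\in I\}\times P\times\{z\}$, which is flat or empty. This adds at most $(k+1)2^m$ flats. ∎

**Proof of theorem 1.**

We prove a more general upper bound, which will also be used for theorem 2. Let $\sqrt n\le L\le n$. Apply Lemma 6 with $\lambda=L-30\sqrt L$, and set

$$k=n-2m,\qquad r=k-C_0,\qquad D=\lceil\log n\rceil .$$

Let $k\le R\le2^k$ and take $Y$ from Lemma 7.

Let $f$ be any Boolean function on $Y\times Q_m$, and take $h$ from Lemma 5. Since $2^D\ge r$, Lemma 7 applies to $f\oplus h$. Fix an outcome of $h$ for which $\pi(f\oplus h)$ is at most the right side of equ. (10). We have $r=(1-O(1/\sqrt L))n$ and $\lambda=(1-O(1/\sqrt L))L$. By equ. (8), the function $f=(f\oplus h)\oplus h$ is therefore a sum of

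$$T=(1+O(\varepsilon_L))\frac{R\,2^m}{nL}+20n2^\lambda+2^m(n+1)^D$$

flats.

Now apply Lemma 4 with $q=m$. Here $3\sqrt\lambda\le m\le6\sqrt L$, $n\le L^2$ and $D\log(n+1)=O(\log^2L)$. It follows that on the set $X=Y\times Q_{2m}\subseteq Q_n$, of size $R4^m$, every Boolean function has order at most

$$(2^m+1)T\le(1+O(\varepsilon_L))\frac{|X|}{nL}+2^{L-\sqrt L}. \tag{14}$$

Taking $L=n$ and $R=2^k$ gives $X=Q_n$ and proves equ. (2). Each unit has at most $n$ nonzero input weights, which gives the upper bound on $\operatorname{wt}(f)$.

For the lower bounds, Lemma 3 shows that for large $n$ the number of threshold functions on $Q_n$ is at most

$$2(e2^n/n)^n\le2^{n^2-n}. \tag{15}$$

Put $N_0=\lfloor2^n/n^2\rfloor$. At most $2^{(n^2-n)N_0}=o(2^{2^n})$ functions have order at most $N_0$.

Next consider networks with at most $W$ nonzero input weights. Units with no such weight affect only the overall sign. The numbers of nonzero weights in the other units form a sequence of positive integers with sum at most $W$, and there are $2^W$ such sequences. By Lemma 3, a unit with $s\ge1$ nonzero weights has at most $n^s\cdot2\cdot2^{s^2}\le(n2^{n+1})^s$ possible sign patterns.

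These networks therefore realize at most $2(n2^{n+2})^W$ functions. For $W=\lfloor2^n/(n+\log n+3)\rfloor$, this is at most $2^{2^n-W+1}=o(2^{2^n})$. This proves equ. (3). ∎

**Proof of theorem 2.**

Put $L=\log N$. Clearly $\operatorname{VC}(n,N)\le2^n$. Suppose a set of $M=tnN$ points is shattered, with $t\ge1$. Lemma 3 gives $2^M\le(2(eM/n)^n)^N$, so $t\le L+\log t+3$. Hence $t\le(1+o(1))L$, which proves the upper bound.

For the lower bound, fix $0<\delta<1/2$, let $n$ and $N$ be large, and apply Lemma 6 with $\lambda=L-30\sqrt L$. Note that $N4^{-m}\to\infty$ and $L2^{-m}\to0$.

*Case 1: $L>n$.* Every function on $Q_n$ is a sum of at most $2^n\le N$ indicators of points. So $\operatorname{VC}(n,N)=2^n$.

*Case 2: $\sqrt n\le L\le n$.* In equ. (14), take

$$R=\min\big\{2^{n-2m},\ \lfloor(1-\delta)nNL\,4^{-m}\rfloor\big\}.$$

This is admissible because $N4^{-m}\to\infty$. Every function on $X$ has order at most $(1-\delta+o(1))N\le N$, and $|X|\ge(1-2\delta)\min\{2^n,nNL\}$.

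*Case 3: $L<\sqrt n$.* Set

$$k=\lceil L\rceil,\qquad r=n-k-2m,\qquad R=\lfloor(1-\delta)NL\,4^{-m}\rfloor .$$

Then $r=(1-o(1))n$ and $R\le N\le2^k$. Since $5m\le30\sqrt L$, we also have $R\ge2^{L-2m}\ge2^{\lambda+3m}$.

Choose any $Y\subseteq Q_k$ of size $R$. By Lemma 8, Lemma 4 with $q=m$, and equ. (8), every function on $\{\mathbf e_1,\dots,\mathbf e_r\}\times Y\times Q_{2m}\subseteq Q_n$ has order at most

$$(2^m+1)\big(RK+2R+(k+1)2^m\big)\le(1-\delta+o(1))N\le N .$$

This set has $rR4^m\ge(1-2\delta)nNL$ points.

Since $\delta$ is arbitrary, equ. (4) follows. ∎

**Proof of theorem 3.**

We first bound $\pi(f)$ for uniform $f$ on $Q_n$. Lemma 7 with $\lambda=n-30\sqrt n$, $k=n-m$ and $R=2^k$ gives

$$\mathbb E\,\pi(f)\le(1+o(1))\frac{2^n}{n^2}. \tag{16}$$

Now let $f$ be arbitrary. Let $b$ be the power of 2 in $(n/10,n/5]$, and put $a=\lceil n/10\rceil$. Write $Q_n=Q_{n-b}\times Q_b$ and partition $Q_b$ into spheres. For each sphere $\Sigma$, divide the points $y\in Q_{n-b}$ into at most $2^b$ classes according to the pattern $S=\{s\in\Sigma:f(y,s)=1\}$.

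The Sauer–Shelah lemma [20] states that a subset of $Q_{n-b}$ with more than $\sum_{i<a}\binom{n-b}{i}$ points takes all $2^a$ values on some $a$ coordinates. By Lemma 1(c), it then contains a flat set of size $a$. The sum is at most $(10e)^{n/10}<2^{n/2}$.

We can therefore remove flat sets of size $a$ from each class until at most $2^{n/2}$ points remain, and take these singly. The products of these sets with their nonempty patterns $S$, over all spheres, are flat and partition $f^{-1}(1)$. Hence

$$\pi(f)\le\frac{2^b}{b}\Big(\frac{2^{n-b}}a+2^{b+n/2}\Big)\le(100+o(1))\frac{2^n}{n^2}. \tag{17}$$

By Lemma 1(a), $\operatorname{ec}(f)\le\pi(f)$ unless $f\equiv1$, in which case $\operatorname{ec}(f)=2$.

For $\operatorname{hid}(f)$, let $q=\lceil3\log n\rceil$ and write the input as $(x,v)$, as in Lemma 4. Put $f_c=f(\cdot,c)$ for $0\le c<2^q$, and let $\mathcal P_c$ be a smallest partition of $f_c^{-1}(1)$ into flat sets. By equ. (6),

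$$\sum_c2^c\sum_{P\in\mathcal P_c}[\ell_P(x)+v\ge c]=\sum_{c\le v}2^cf_c(x)+\psi(x)$$

for some real function $\psi$. The function $\psi(x)+2^v$ is a linear combination of $2^{n-q}+2^q$ indicators of subcubes. Subtracting it leaves $\sum_{c\le v}2^cf_c(x)-2^v$, which is nonnegative exactly when $f(x,v)=1$. Thus

$$\operatorname{hid}(f)\le\sum_c\pi(f_c)+2^{n-q}+2^q. \tag{18}$$

Applying equs. (16) and (17) to the $f_c$, in dimension $n-q$, shows that both bounds hold with $\operatorname{hid}$ in place of $\pi$. They also hold for $\operatorname{ec}$. In particular, equ. (5) is proved.

For the lower bounds, let $N_0=\lfloor2^n/n^2\rfloor$ again. Once $N_0$ hidden units are fixed, Lemma 3 allows at most $2(e2^n/N_0)^{N_0}\le2^{(n-1)N_0}$ output functions. By equ. (15), at most $2^{(n^2-1)N_0}=o(2^{2^n})$ functions have $\operatorname{hid}(f)\le N_0$.

The intersection of a hyperplane with $Q_n$ is determined by an affine basis of at most $n$ cube points. There are thus at most $(e2^n/n)^n\le2^{n^2-n}$ such intersections, and only $o(2^{2^n})$ functions have $\operatorname{ec}(f)\le N_0$.

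Finally, let $U$ be $n^22^{-n}$ times either measure, for uniform $f$. We have shown that $\Pr(U>1)\to1$ and $\mathbb EU\le1+o(1)$. Since $U\ge0$,

$$\mathbb E|U-1|=\mathbb EU-1+2\,\mathbb E(1-U)_+\to0 .$$

Hence $U\to1$ in probability, as claimed. ∎

## 5. Conclusions

For Boolean targets, the least order of a PSNN is asymptotic to $2^n/n^2$ and the least number of nonzero weights is asymptotic to $2^n/n$, both in the worst case and for almost every target. The counting bound on the VC dimension is asymptotically attained on Boolean inputs whenever the dimension and the order both grow.

These results concern representation. We have not shown that penalized gradient training finds networks of this size. For one-hidden-layer threshold networks and exact hyperplane covers, we obtained the constant 1 for almost every function, but only the order of magnitude in the worst case. Our reduction from arbitrary to nearly random targets uses addition modulo 2, which the product unit supplies and those two models lack. Whether their worst-case constant is also 1 remains open.
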